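\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Determining an obstacle and the running cost of a mean field game near a constant equilibrium by localized inputs and scalar boundary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
We study a quadratic mean field game in a bounded domain of $\R^n$, $n\ge2$, which contains an unknown obstacle. The unknown running cost is assumed to vanish at a constant background density $c\ge0$, and to do so to second order if $c>0$. Each experiment perturbs the initial density and records one number, a fixed weighted average of the density or of its flux on a patch of the outer boundary. The value function is not observed. We prove that the small nonnegative perturbations supported in an arbitrarily small open set determine the obstacle. If the cost is analytic in the density, they also determine it in the whole state space, although it is only bounded and measurable in the space variable. For costs that are merely locally Lipschitz in the density, perturbations of small support and arbitrary height determine the cost, at all densities, on the set where they are placed. Both results hold for Dirichlet and for Neumann conditions on the outer boundary, and neither requires monotonicity.

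\section{Introduction}
\subsection{Background and problem setup}

Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}. They describe equilibria of a large population in which each agent reacts to the density of the others. In models of crowds and traffic, the cost that the agents minimize is rarely known, and part of the region in which they move may be hidden. The observer may only be able to release agents in a small area and to count them at a gate. It is natural to ask how much of the model such experiments reveal.

Uniqueness for inverse MFG problems has mostly been studied with richer data. Costs that are analytic in the density were recovered from the total cost in \cite{LMZ} and from boundary data in \cite{LZ}. Unknown stationary states were treated by means of Cauchy data in \cite{LLZ}. For stationary games, partial data were considered in \cite{DLZs} and polyhedral anomalies in \cite{LiuLo}. Carleman estimates give uniqueness and stability for coefficients and sources \cite{ILY,Kl}, and \cite{Chow} contains a numerical method for partial boundary data. Further references can be found in \cite{LLZbook}. The work closest to ours is that of Ding, Liu and Zheng \cite{DLZ} on the joint recovery of an obstacle and a running cost. We adopt their model.

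Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with $C^{2+\alpha}$ boundary, $0<\alpha<1$. An \emph{obstacle} is a nonempty open set $D\Subset\Omega$ with $C^{2+\alpha}$ boundary such that $U=\Omega\setminus\overline D$ is connected. Put $Q=U\times(0,T)$, $\Sigma_1=\partial D\times(0,T)$ and $\Sigma_2=\partial\Omega\times(0,T)$. For a given constant $c\ge0$, the value function $v$ and the density $\rho$ solve
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tv-\Delta v+\frac12|\nabla v|^2=K(x,\rho)&\text{in }Q,\\
\partial_t\rho-\Delta\rho-\nabla\cdot(\rho\nabla v)=0&\text{in }Q,\\
v=0,\quad\rho=c&\text{on }\Sigma_1,\\
\cS v=0,\quad\cS(\rho-c)=0&\text{on }\Sigma_2,\\
\rho(\cdot,0)=c+g,\quad v(\cdot,T)=0&\text{in }U.
\end{cases}
\end{equation}
Here either $\cS v=v$ (the Dirichlet case) or $\cS v=\partial_\nu v$ (the Neumann case), with $\nu$ the outward normal. A known constant diffusion coefficient has been normalized to $1$ by rescaling $t$, $v$ and $K$. The function $g$ is the input. The cases $c=0$ and $c>0$ are the homogeneous and the inhomogeneous settings of \cite{DLZ}.

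Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. Fix one weight $q\ge0$, $q\not\equiv0$, of class $C^{2+\alpha,1+\alpha/2}$ and compactly supported in $\Gamma\times(0,T)$. Our measurement is the real number
\begin{equation}\label{meas}
\Lambda_{K,D}(g)=
\begin{cases}
-\int_{\Sigma_2}q\,\partial_\nu\rho\,dS\,dt&\text{in the Dirichlet case},\\[3pt]
\int_{\Sigma_2}q\,(\rho-c)\,dS\,dt&\text{in the Neumann case}.
\end{cases}
\end{equation}
It is evaluated on the perturbative solution of \eqref{mfg} constructed in Section \ref{sec2}. Given a nonempty open set $\omega\subset U$, the inverse problem is
\[
\Lambda_{K,D}(g),\quad g\in C_c^\infty(\omega),\ c+g\ge0\qquad\longrightarrow\qquad(K,D).
\]

The four uniqueness theorems in \cite[Sections 4 and 5]{DLZ} concern costs that are entire in $\rho$, H\"older continuous in $x$, and vanish at $\rho=c$, to second order if $c>0$. Their data are the whole function $\partial_\nu\rho$, or $\rho$, on $\Gamma\times(0,T]$, together with a weighted average of $\partial_\nu v$, or of $v$. Their inputs range over the whole of the unknown domain $U$. We keep the vanishing conditions at $\rho=c$, in the form given in Definition \ref{adm}, and prove the following in all four boundary settings.

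\medskip
\emph{(i) Simultaneous recovery from inputs in a small set (Theorem \ref{main}).}
\begin{itemize}
\item The numbers \eqref{meas}, for small inputs $g\ge0$ supported in an arbitrarily small $\omega$, determine $D$.
\item If $K$ is analytic in $\rho$, they also determine $K$ on all of $U\times[0,\infty)$. The cost need only be bounded and measurable in $x$. The set $\omega$ may be far from $\Gamma$ and from $D$, and $K$ may vanish identically near $\omega$ and $\Gamma$.
\end{itemize}

\emph{(ii) Simultaneous recovery without analyticity (Theorem \ref{lip}).}
\begin{itemize}
\item If $K$ is only locally Lipschitz in $\rho$, the numbers \eqref{meas}, for inputs in $\omega$ of small support and arbitrary height, determine $D$ and the restriction of $K$ to $\omega\times[0,\infty)$.
\item Once $D$ is known one may take $\omega=U$, and then such a cost is determined completely.
\end{itemize}

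As in \cite{DLZ}, infinitely many inputs are used. We do not claim that a non-analytic cost is determined outside $\omega$.

\subsection{Technical developments and discussion}

Result (i) begins with higher order linearization \cite{KLU}. As in \cite{LLLS,DLZ}, the obstacle is found at first order and the nonlinearity at higher orders. That a scalar measurement can suffice for a nonlinear equation was observed in \cite{LLPT} for wave equations and by Salo and Tzou \cite{ST} for elliptic equations. The proof in \cite{ST} uses the completeness of products of harmonic functions with boundary values supported in a patch. Feizmohammadi, Kian and Uhlmann \cite{FKU} proved a parabolic completeness theorem for products of a forward and a backward solution with such boundary values. These results do not apply here, since the only solutions that we can vary are forward solutions with homogeneous lateral data. In \cite{DLZ}, eigenfunctions are used as inputs and their completeness is invoked. Eigenfunctions are not supported in $\omega$. Moreover, the weight against which an eigenfunction is integrated there depends on its eigenvalue, so completeness does not apply directly. Our proofs do not use that step.

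We work instead with the kernel of the first multilinear term in which two models differ. This kernel is an integral of a product of $m\ge2$ heat kernels with poles $y_1,\dots,y_m$. Unless all the poles coincide, the product is exponentially small as $t\to0$. The kernel is therefore real analytic off the diagonal of $U^m$, even at points where the unknown coefficient is rough and nonzero. Since $n\ge2$, the complement of the diagonal is connected, and the poles can be moved from $\omega$ to any part of $U$. The coefficient is then read from the singularity that appears when they merge. Moving poles by unique continuation and using their blow-up is the idea of Isakov's method of singular solutions \cite{Is}. Analytic continuation of Green functions was used by Lassas and Uhlmann \cite{LU} for analytic metrics. The additional point here is that the poles pass through the region in which the two non-analytic models differ.

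For (ii), Taylor expansion in the density is not available. We expand in the diameter of the input, in the spirit of small-inclusion asymptotics \cite{FV}. Comparing an input with a rotated copy of itself cancels the long-range interactions and the isotropic local terms. What remains pairs the cost with the trace-free Hessian of an adjoint state, and this Hessian is nonzero almost everywhere.

Section \ref{sec2} treats the forward problem. Section \ref{sec3} contains the linearization and two auxiliary lemmas. Results (i) and (ii) are proved in Sections \ref{sec4} and \ref{sec5}.

\section{Well-posedness of the MFG system}\label{sec2}

We write $\|\cdot\|$ for the supremum norm, and $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the inner products of $L^2(U)$ and $L^2(Q)$. Throughout, $d=n+2$.

\begin{defn}[Admissible class]\label{adm}
A function $K:U\times\R\to\R$ belongs to $\cK_c(U)$ if it is measurable in $x$, if $K(x,c)=0$, and if for every $R$ there is $C_R$ such that, for $x\in U$ and $|z|,|z'|\le R$,
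\begin{equation}\label{lipK}
|K(x,z)-K(x,z')|\le
\begin{cases}
C_R|z-z'|,&c=0,\\
C_R\bigl(|z-c|+|z'-c|\bigr)|z-z'|,&c>0.
\end{cases}
\end{equation}
We call $K$ \emph{analytic in the density} if $z\mapsto K(\cdot,z)\in L^\infty(U)$ is real analytic on an open interval containing $[0,\infty)$.
\end{defn}

The real-valued costs in the classes $\mathcal A$ (for $c=0$) and $\mathcal B(c)$ (for $c>0$) of \cite{DLZ} are admissible and analytic in the density. Threshold costs $a(x)(z-z_*(x))_+$, with $a,z_*$ bounded and measurable and $\inf z_*>c$, are also admissible. We abbreviate $K(x,c+w(x,t))$ to $K[w]$.

Let $P_t$ be the heat semigroup on $U$ with the conditions $w=0$ on $\partial D$ and $\cS w=0$ on $\partial\Omega$. Let $p(t,x,y)$ be its kernel, which is symmetric and nonnegative. We use the standard bounds
\begin{equation}\label{gauss}
p(t,x,y)+\sqrt t\,|\nabla_xp(t,x,y)|\le Ct^{-n/2}e^{-\gamma|x-y|^2/t},\qquad0<t\le T,
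\end{equation}
where $\gamma>0$. The bound for $p$ holds because $p$ is dominated by the Neumann heat kernel of $U$, which satisfies it \cite[Section 3.2]{Da}. The gradient bound then follows from local Schauder estimates \cite[Chapter IV]{LSU} on cylinders whose radius is a small multiple of $\sqrt t$.

For a function $f$ and a vector field $F$ on $Q$, define
\[
\cG f(t)=\nabla\int_t^TP_{s-t}f(s)\,ds,\qquad
\cR F(x,t)=-\int_0^t\!\!\int_U\nabla_yp(t-s,x,y)\cdot F(y,s)\,dy\,ds.
\]
Then $\langle\cG f,F\rangle=-\langle f,\cR F\rangle$. By \eqref{gauss},
\begin{equation}\label{J}
|\cG f|\le C\cJ|f|,\quad|\cR F|\le C\cJ|F|,\qquad
\cJ w(x,t):=\int_Q\frac{w(y,s)\,dy\,ds}{(|x-y|+|t-s|^{1/2})^{d-1}}.
\end{equation}
Put $h(t)=P_tg$, $\eta=\rho-c$ and $b=\nabla v$. Duhamel's formula and an integration by parts turn \eqref{mfg} into
\begin{equation}\label{mild}
\eta=h+\cR\bigl((c+\eta)b\bigr),\qquad b=\cG f,\qquad f:=K[\eta]-\tfrac12|b|^2.
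\end{equation}
There is no boundary term, because at each boundary point either $p$ or $\partial_\nu v$ vanishes. By a solution of \eqref{mfg} we mean a bounded solution of \eqref{mild}.

We measure the size of an input by $\mu(g)=\|\cJ|h|\|$. H\"older's inequality gives $\mu(g)\le C\|g\|_{L^{2d}(U)}$. Thus $\mu(g)$ is small if $g$ has small height, or if it has bounded height and small support.

\begin{thm}\label{wp}
Let $K\in\cK_c(U)$ and $R>0$. There are $\mu_0,C>0$ and a neighborhood $\mathcal N$ of zero in $L^\infty(Q)\times L^\infty(Q;\R^n)$ with the following property. If $g\in C_c^\infty(U)$, $\|g\|\le R$ and $\mu(g)\le\mu_0$, then \eqref{mild} has exactly one solution with $(\eta-h,b)\in\mathcal N$, and
\begin{equation}\label{small}
\|\eta-h\|+\|b\|\le C\mu(g).
\end{equation}
For two costs $K_1,K_2\in\cK_c(U)$, the constants can be chosen so that the solutions with the same input satisfy
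\begin{equation}\label{comp}
\|\eta_1-\eta_2\|+\|b_1-b_2\|\le C\|(K_1-K_2)[\eta_1]\|.
\end{equation}
\end{thm}

\begin{proof}
With $u=\eta-h$, we seek a fixed point of
\[
(u,b)\longmapsto(\hat u,\hat b)=\Bigl(\cR\bigl((c+h+u)b\bigr),\ \cG\bigl(K[h+u]-\tfrac12|b|^2\bigr)\Bigr).
\]
Take two pairs whose components are bounded by $\vartheta\le1$, and let $\delta$ denote differences. Put $A=(\mu(g)+\vartheta)(\|\delta u\|+\|\delta b\|)$. By \eqref{lipK} and \eqref{J}, there is $C_0\ge1$ such that
\[
\begin{array}{lll}
\|\delta\hat u\|\le C_0A,&\|\delta\hat b\|\le C_0\|\delta u\|+C_0A&\text{if }c=0,\\[2pt]
\|\delta\hat u\|\le C_0\|\delta b\|+C_0A,&\|\delta\hat b\|\le C_0A&\text{if }c>0.
\end{array}
\]
Use the norm $4C_0\|u\|+\|b\|$ if $c=0$, and $\|u\|+4C_0\|b\|$ if $c>0$. On the closed ball $\mathcal N$ of radius $\vartheta$, the map has Lipschitz constant at most $\frac14+C(\mu(g)+\vartheta)$. The image of zero has norm at most $C\mu(g)$. Choosing first $\vartheta$ and then $\mu_0$ small, we obtain a contraction of $\mathcal N$ with constant $\frac12$. This gives the solution and \eqref{small}. The maps for $K_1$ and $K_2$ differ by $(0,\cG((K_1-K_2)[h+u]))$, which gives \eqref{comp}.
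\end{proof}

We always use this solution. By \eqref{small}, it does not depend on the choices in the proof once $\mu(g)$ is small enough. By uniqueness, it agrees for small inputs with the classical solution considered in \cite{DLZ}.

We next express the measurement in terms of $\eta$ and $f$. Let $\phi\in C^{2+\alpha,1+\alpha/2}(\overline Q)$ be the adjoint state, defined by
\[
-\partial_t\phi-\Delta\phi=0\ \text{in }Q,\qquad\phi=0\ \text{on }\Sigma_1,\qquad\cS\phi=q\ \text{on }\Sigma_2,\qquad\phi(\cdot,T)=0,
\]
and put $\phi_0=\phi(\cdot,0)$. In the Dirichlet case, let $\beta$ solve the forward heat equation with the same lateral data and $\beta(\cdot,0)=0$. In the Neumann case, put $\beta=0$. For a classical solution, testing the second equation of \eqref{mfg} with $\phi$ gives
\[
\Lambda_{K,D}(g)=(\phi_0,g)-\langle b,\rho\nabla\phi\rangle+c\int_{\Sigma_2}q\,\partial_\nu v\,dS\,dt.
\]
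The last integral is zero in the Neumann case. In the Dirichlet case it equals $-\langle f,\beta\rangle$, as one sees by testing $-\partial_tv-\Delta v=f$ with $\beta$. Since $b=\cG f$, we obtain in both cases
\begin{equation}\label{rep}
\Lambda_{K,D}(g)=(\phi_0,g)+\langle f,\cT\eta+c\psi\rangle,\qquad
\cT w:=\cR(w\nabla\phi),\quad\psi:=\cT1-\beta.
\end{equation}
For solutions that are not classical, \eqref{meas} is understood in this weak form. Note that $\phi$, $\psi$ and $\cT$ do not depend on $K$.

\section{High order linearization}\label{sec3}

\subsection{Linearization of the measurement}

The costs need not be differentiable. It is enough that their difference has a leading Taylor term.

\begin{lem}\label{lin}
Let $K_1,K_2\in\cK_c(U)$, $\Lambda_j=\Lambda_{K_j,D}$, $g\in C_c^\infty(U)$ and $h(t)=P_tg$. As $\eps\downarrow0$,
\begin{equation}\label{first}
\Lambda_j(\eps g)=\eps(\phi_0,g)+O(\eps^2).
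\end{equation}
Suppose in addition that, for an integer $N\ge1$ and some $\kappa_N\in L^\infty(U)$,
\begin{equation}\label{taylor}
(K_1-K_2)(\cdot,c+z)=\kappa_Nz^N+o(|z|^N)\quad\text{in }L^\infty(U)\text{ as }z\to0.
\end{equation}
Then
\begin{equation}\label{high}
\Lambda_1(\eps g)-\Lambda_2(\eps g)=
\begin{cases}
\eps^{N+1}\langle\kappa_Nh^N,\cT h\rangle+o(\eps^{N+1}),&c=0,\\
c\,\eps^N\langle\kappa_Nh^N,\psi\rangle+o(\eps^N),&c>0.
\end{cases}
\end{equation}
\end{lem}

\begin{proof}
All estimates are in $L^\infty(Q)$. By \eqref{small}, the functions $\eta_j,b_j,f_j$ are $O(\eps)$. If $c>0$, then \eqref{lipK} gives $f_j=O(\eps^2)$, and hence $b_j=O(\eps^2)$. In both cases \eqref{mild} gives $\eta_j=\eps h+O(\eps^2)$, and \eqref{rep} gives \eqref{first}.

By \eqref{taylor}, $(K_1-K_2)[\eta_1]=\eps^N\kappa_Nh^N+o(\eps^N)$. So \eqref{comp} shows that $\eta_1-\eta_2$ and $b_1-b_2$ are $O(\eps^N)$. If $c=0$, then moreover
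\[
\eta_1-\eta_2=\cR(\eta_1b_1-\eta_2b_2)=O(\eps^{N+1}).
\]
In both cases, $K_2[\eta_1]-K_2[\eta_2]$ and $|b_1|^2-|b_2|^2$ are therefore $O(\eps^{N+1})$. Hence $f_1-f_2=\eps^N\kappa_Nh^N+o(\eps^N)$. Inserting these estimates in
\[
\Lambda_1(\eps g)-\Lambda_2(\eps g)=\langle f_1-f_2,\cT\eta_1+c\psi\rangle+\langle f_2,\cT(\eta_1-\eta_2)\rangle
\]
proves \eqref{high}.
\end{proof}

\subsection{Two auxiliary lemmas}

Fix $t_1\in(0,T/2)$ such that $q=0$ for $t\le t_1$.

\begin{lem}\label{adj}
\emph{(a)} The function $\phi_0$ is continuous on $\overline U$, vanishes on $\partial D$, and is positive and real analytic in $U$.

\emph{(b)} At almost every point of $U$, $\Delta\phi_0\ne0$ and $\nabla^2\phi_0$ is not a multiple of the identity.

\emph{(c)} Let $g\in C_c^\infty(U)$ and $h(t)=P_tg$. For $0\le t\le t_1$,
\begin{equation}\label{comm}
\cT h=\tfrac12\bigl(P_t(\phi_0g)-\phi h\bigr),\qquad\psi=t\Delta\phi_0+O(t^2)\quad\text{uniformly in }U.
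\end{equation}
Moreover, $|\psi|\le Ct$ on $Q$.
\end{lem}

\begin{proof}
(a) The maximum principle, with Hopf's lemma in the Neumann case, gives $\phi\ge0$. Since $q\not\equiv0$ and $U$ is connected, the strong maximum principle gives $\phi_0>0$. For $t\le t_1$ we have $\phi(t)=P_{t_1-t}\phi(t_1)$. Solutions of the heat equation are real analytic in space, so $\phi_0$ is real analytic.

(b) The function $\Delta\phi_0=P_{t_1/2}\Delta P_{t_1/2}\phi(t_1)$ is continuous on $\overline U$ and vanishes on $\partial D$. If it were constant, $\phi_0$ would be harmonic with homogeneous boundary conditions, and hence zero. So $\Delta\phi_0$ is not constant.

Suppose that $\nabla^2\phi_0=\lambda(x)\,\mathrm{Id}$ throughout $U$. Given $i$, choose $j\ne i$. Then $\partial_i\lambda=\partial_j(\partial_i\partial_j\phi_0)=0$, so $\Delta\phi_0$ is constant, a contradiction. Thus neither $\Delta\phi_0$ nor the trace-free part of $\nabla^2\phi_0$ vanishes identically. Both are real analytic, so their zero sets have measure zero.

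(c) For $t\le t_1$, the function $W=P_t(\phi_0g)-\phi h$ has zero initial value, satisfies the homogeneous boundary conditions, and solves
\[
(\partial_t-\Delta)W=2\nabla\cdot(h\nabla\phi).
\]
At these times $p\,\partial_\nu\phi=0$ on $\partial U$. Duhamel's formula and an integration by parts give $W=2\cT h$.

The same argument applies to $P_t\phi_0-\phi(t)$, with $1$ in place of $h$. Since $\beta=0$ for $t\le t_1$, it gives $2\psi(t)=(P_{t_1+t}-P_{t_1-t})\phi(t_1)$. The map $s\mapsto P_s\phi(t_1)\in L^\infty(U)$ is smooth for $s>0$, and $\psi$ is bounded on $Q$. The claims about $\psi$ follow.
\end{proof}

Let $\Phi(t,x)=(4\pi t)^{-n/2}e^{-x\cdot x/4t}$. It is entire in $x$, and
\begin{equation}\label{cplx}
|\Phi(t,x)|=e^{|\operatorname{Im}x|^2/4t}\,\Phi(t,\operatorname{Re}x).
\end{equation}

\begin{lem}\label{hol}
Let $y_0\in U$ and $\eps>0$. There are constants $a,C>0$ and a ball $W\subset\mathbb C^n$ centered at $y_0$ such that, for all $x\in U$ and $0<t\le T$, the function $p(t,x,\cdot)$ extends holomorphically to $W$ and satisfies there
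\begin{align}
|p(t,x,y)|&\le C\exp\Bigl(\frac{\eps-\frac\gamma2|x-y_0|^2}{t}\Bigr),\label{h1}\\
|p(t,x,y)-\Phi(t,x-y)|&\le Ce^{-a/t}.\label{h2}
\end{align}
\end{lem}

\begin{proof}
Let $w$ solve the heat equation on $B(y_0,2R)\times[t/2,t]$, with $|w|\le M$. Take $\zeta\in C_c^\infty(B(y_0,2R))$ equal to $1$ on $B(y_0,R)$. Duhamel's formula for $\zeta w$ gives, for $y\in B(y_0,R)$,
\begin{align*}
w(y,t)={}&\int\Phi(t/2,y-y')\,\zeta(y')\,w(y',t/2)\,dy'\\
&+\int_{t/2}^t\!\int\bigl[\bigl(2\nabla\zeta(y')\cdot\nabla_{y'}+\Delta\zeta(y')\bigr)\Phi(t-s,y-y')\bigr]\,w(y',s)\,dy'\,ds.
\end{align*}
Let $y$ be complex with $|y-y_0|<R/4$. In the second integral we have $|\operatorname{Re}y-y'|\ge3R/4$ and $|\operatorname{Im}y|<R/4$, so its kernel is uniformly bounded by \eqref{cplx}. Applying \eqref{cplx} also to the first integral, we see that $w(\cdot,t)$ extends holomorphically, with
\begin{equation}\label{ext}
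|w(y,t)|\le C_R\,e^{R^2/t}M,\qquad|y-y_0|<R/4.
\end{equation}

First take $w(y,s)=p(s,x,y)$. For $y'\in B(y_0,2R)$ we have $|x-y'|^2\ge\frac12|x-y_0|^2-4R^2$. Hence \eqref{gauss} and \eqref{ext} give \eqref{h1} as soon as $(1+4\gamma)R^2<\eps$.

Next fix a real ball $B(y_0,R_0)\Subset U$ and let $y$ lie in it. As a function of $(x,t)$, the difference $p(t,x,y)-\Phi(t,x-y)$ solves the heat equation with zero initial value. By \eqref{gauss}, it is bounded on $\partial U$ by $Ce^{-2a/t}$ for some $a>0$. This bound increases with $t$, so by the maximum principle it holds for all $x\in U$. Applying \eqref{ext} in the variable $y$, with $2R\le R_0$ and $R^2\le a$, proves \eqref{h2}.
\end{proof}

By \eqref{comm} and the semigroup property, $\cT h(x,t)=\int_U\tau(t,x,y)g(y)\,dy$, where
\begin{equation}\label{tau}
\tau(t,x,y)=\tfrac12\bigl(\phi_0(y)-\phi(x,t)\bigr)p(t,x,y)\qquad\text{for }t\le t_1,
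\end{equation}
and
\[
\tau(t,\cdot,y)=P_{t-t_1}\tau(t_1,\cdot,y)+\cT\bigl(\mathbf 1_{\{s>t_1\}}p(s,\cdot,y)\bigr)(t)\qquad\text{for }t>t_1.
\]
For $t\ge t_1$, both $p$ and $\tau$ are therefore holomorphic in $y$ near each point of $U$, with bounds uniform in $(x,t)$. Together with \eqref{h2}, \eqref{tau} and Cauchy's estimates, this shows that
\begin{equation}\label{der}
|\partial_y^kp(t,x,y)|+|\partial_y^k\tau(t,x,y)|\le C_k\bigl(|x-y|+\sqrt t\bigr)^{-n-|k|}
\end{equation}
for every multi-index $k$, all $(x,t)\in Q$, and $y$ in a compact subset of $U$.

\section{Simultaneous recovery results for inputs supported in a small set}\label{sec4}

The following theorem is our main result. It holds for every $c\ge0$ and for both choices of $\cS$.

\begin{thm}\label{main}
For $j=1,2$, let $D_j$ be an obstacle, $U_j=\Omega\setminus\overline{D_j}$ and $K_j\in\cK_c(U_j)$. Let $\omega\subset U_1\cap U_2$ be nonempty and open. Assume that, for every nonnegative $g\in C_c^\infty(\omega)$,
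\[
\Lambda_{K_1,D_1}(\eps g)=\Lambda_{K_2,D_2}(\eps g)\quad\text{for all sufficiently small }\eps>0.
\]
Then the following hold.
\begin{enumerate}
\item[(i)] $D_1=D_2$. We write $U=U_1=U_2$.
\item[(ii)] If \eqref{taylor} holds for some $N\ge1$, then $\kappa_N=0$ almost everywhere in $U$.
\item[(iii)] If $K_1$ and $K_2$ are analytic in the density, then $K_1(x,z)=K_2(x,z)$ for almost every $x\in U$ and all $z\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $\omega$ is a ball.

\medskip
\emph{Step I. Determination of the obstacle.}
Let $\phi_{0,j}$ be the function $\phi_0$ for the domain $U_j$. By \eqref{first}, $\phi_{0,1}=\phi_{0,2}$ in $\omega$. By analyticity, they agree on the component $U_0$ of $U_1\cap U_2$ that contains $\omega$.

Suppose that $U_0\ne U_1$. As $U_1$ is connected, there is a point $x\in\partial U_0\cap U_1$. It lies in $\overline{U_2}\cap\Omega$, but not in $U_2$, because $U_0$ is a component. Hence $x\in\partial D_2$. By continuity $\phi_{0,1}(x)=\phi_{0,2}(x)=0$, which contradicts Lemma \ref{adj}(a). So $U_0=U_1$, and in the same way $U_0=U_2$. This proves (i).

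\medskip
\emph{Step II. Continuation of the multilinear kernel.}
Assume \eqref{taylor}. If $c>0$ and $N=1$, then $\kappa_1=0$ by \eqref{lipK}. In the other cases, set $m=N+1$ if $c=0$ and $m=N$ if $c>0$, so that $m\ge2$. Let
\[
\mathrm{Diag}=\{(y,\dots,y):y\in U\}\subset U^m.
\]
For $\mathbf y=(y_1,\dots,y_m)\in U^m\setminus\mathrm{Diag}$, define
\[
E(\mathbf y)=
\begin{cases}
\displaystyle\frac1m\sum_{i=1}^m\int_Q\kappa_N(x)\,\tau(t,x,y_i)\prod_{l\ne i}p(t,x,y_l)\,dx\,dt,&c=0,\\[12pt]
\displaystyle\int_Q\kappa_N(x)\,\psi(x,t)\prod_{i=1}^mp(t,x,y_i)\,dx\,dt,&c>0.
\end{cases}
\]
If $\mathbf y^0\notin\mathrm{Diag}$, then $\ell:=\inf_x\sum_i|x-y_i^0|^2>0$. Apply \eqref{h1} at each $y_i^0$, with $m\eps<\gamma\ell/2$. In view of \eqref{tau} and the discussion following it, the integrand is holomorphic in $\mathbf y$ near $\mathbf y^0$ and bounded uniformly in $(x,t)\in Q$. Thus $E$ is well defined and real analytic on $U^m\setminus\mathrm{Diag}$.

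Consider the symmetric $m$-linear form
\[
\mathcal E(g_1,\dots,g_m)=\int_{U^m}E(\mathbf y)\,g_1(y_1)\cdots g_m(y_m)\,d\mathbf y,\qquad g_i\in C_c^\infty(U).
\]
The integral converges absolutely, since $\int(p+|\tau|)(t,x,y)|g_i(y)|\,dy$ is bounded on $Q$. By Fubini's theorem, \eqref{high} and the hypothesis, $\mathcal E(g,\dots,g)=0$ for all nonnegative $g\in C_c^\infty(\omega)$. Take $g=\sum\lambda_ig_i$ with $\lambda_i\ge0$ and nonnegative $g_i\in C_c^\infty(\omega)$. The coefficient of $\lambda_1\cdots\lambda_m$ gives $\mathcal E(g_1,\dots,g_m)=0$. Letting the $g_i$ tend to point masses, we find that $E=0$ on $\omega^m\setminus\mathrm{Diag}$.

The set $\mathrm{Diag}$ is a closed submanifold of codimension $n(m-1)\ge2$ in the connected open set $U^m$. Its complement is therefore connected, and
\begin{equation}\label{Ezero}
E=0\quad\text{on }U^m\setminus\mathrm{Diag}.
\end{equation}

\medskip
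\emph{Step III. The singularity on the diagonal.}
Suppose that $\kappa_N\ne0$ on a set of positive measure. Choose a Lebesgue point $x_*\in U$ of $\kappa_N$ at which $\kappa_N(x_*)\ne0$ and both conclusions of Lemma \ref{adj}(b) hold. Near $\mathbf x_*=(x_*,\dots,x_*)$, write
\begin{equation}\label{split}
E(\mathbf y)=\int_0^{t_1}\!\!\int_U\kappa_N(x)\,A(x,t,\mathbf y)\prod_{i=1}^m\Phi(t,x-y_i)\,dx\,dt+E_*(\mathbf y),
\end{equation}
where
\[
A=\frac12\Bigl(\frac1m\sum_{i=1}^m\phi_0(y_i)-\phi(x,t)\Bigr)\quad\text{if }c=0,\qquad A=\psi(x,t)\quad\text{if }c>0.
\]
We claim that $E_*$ extends to a symmetric holomorphic function in a full neighborhood of $\mathbf x_*$. This is clear for the contribution of $t\ge t_1$. For $t\le t_1$, write $p=\Phi+(p-\Phi)$ and expand $\prod p-\prod\Phi$. Each term has a factor that is $O(e^{-a/t})$ by \eqref{h2}. By \eqref{cplx}, each factor $\Phi$ is $O(t^{-n/2}e^{|\operatorname{Im}y_i|^2/4t})$. So the terms are bounded when $\sum_i|\operatorname{Im}y_i|^2\le2a$, and the claim follows.

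For a unit vector $\xi$ and small $r>0$, take
\[
\mathbf y(r,\xi)=(x_*+r\xi,\ x_*-r\xi,\ x_*,\dots,x_*).
\]
At this point the product of Gaussians does not depend on $\xi$:
\[
\prod_{i=1}^m\Phi(t,x-y_i)=e^{-r^2/2t}\,\Phi(t,x-x_*)^m.
\]
By symmetry, $E_*(\mathbf y(r,\xi))$ is an even analytic function of $r$. Hence
\begin{equation}\label{even}
E_*(\mathbf y(r,\xi))=E_*(\mathbf x_*)+O(r^2),\qquad\partial_r\bigl[E_*(\mathbf y(r,\xi))\bigr]=O(r).
\end{equation}

Let $w(x,t)$ be bounded, with a limit $w_*\ne0$ as $(x,t)\to(x_*,0)$, and put
\[
I_w(r)=\int_0^{t_1}e^{-r^2/2t}\int_U\kappa_N(x)\,w(x,t)\,\Phi(t,x-x_*)^m\,dx\,dt.
\]
We have $\Phi(t,\cdot)^m=C_{m,n}t^{-n(m-1)/2}\Phi(t/m,\cdot)$ with $C_{m,n}>0$. Since $x_*$ is a Lebesgue point, the inner integral equals $C_{m,n}t^{-n(m-1)/2}(\kappa_N(x_*)w_*+o(1))$ as $t\to0$. Because $n(m-1)/2\ge1$, monotone convergence on a short time interval gives
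\begin{equation}\label{blow}
|I_w(r)|\to\infty\quad\text{as }r\to0.
\end{equation}

If $c=0$, choose unit vectors $\xi,\xi'$ with $\partial_\xi^2\phi_0(x_*)\ne\partial_{\xi'}^2\phi_0(x_*)$. Evaluate \eqref{split} at $\mathbf y(r,\xi)$ and at $\mathbf y(r,\xi')$, and subtract. The terms containing $\phi(x,t)$ cancel exactly. By \eqref{Ezero} and \eqref{even},
\[
\frac{r^2}{2m}\bigl(\partial_\xi^2\phi_0(x_*)-\partial_{\xi'}^2\phi_0(x_*)+o(1)\bigr)\,I_1(r)=O(r^2).
\]
This contradicts \eqref{blow}.

If $c>0$, evaluate \eqref{split} at $\mathbf y(r,\xi)$ and differentiate in $r>0$. By \eqref{Ezero} and \eqref{even},
\[
r\,I_{\psi/t}(r)=O(r).
\]
By Lemma \ref{adj}, $\psi/t$ is bounded and tends to $\Delta\phi_0(x_*)\ne0$ at $(x_*,0)$. This again contradicts \eqref{blow}, and (ii) is proved.

\medskip
\emph{Step IV. Recovery of an analytic cost.}
The difference $K_1-K_2$ vanishes at $z=c$. By (ii) and induction on $N$, all its Taylor coefficients at $c$ vanish in $L^\infty(U)$. By analyticity, $K_1(\cdot,z)=K_2(\cdot,z)$ in $L^\infty(U)$ for every $z\ge0$. Taking rational $z$ and using \eqref{lipK} gives (iii).
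\end{proof}

\begin{rem}
Theorem \ref{main} contains the four uniqueness statements of \cite{DLZ} for real-valued costs. Indeed, the density component of their data determines \eqref{meas}, and one can take for $\omega$ a small ball near $\partial\Omega$ that meets neither obstacle. We read their inhomogeneous statements as they are used in their proofs, that is, with $K_j\in\mathcal B(c)$ and with the boundary conditions in \eqref{mfg}.
\end{rem}

\begin{rem}
Analyticity cannot simply be omitted from (iii), because two costs that agree for $|z-c|\le1$ give the same data for inputs of small height. The next section uses inputs that reach every density.
\end{rem}

\section{Simultaneous recovery results for non-analytic costs}\label{sec5}

Again, $c\ge0$ and the choice of $\cS$ are arbitrary.

\begin{thm}\label{lip}
For $j=1,2$, let $D_j$ be an obstacle, $U_j=\Omega\setminus\overline{D_j}$ and $K_j\in\cK_c(U_j)$. Let $\omega\subset U_1\cap U_2$ be nonempty and open. Assume that for every $R>0$ there is $r_R>0$ such that
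\[
\Lambda_{K_1,D_1}(g)=\Lambda_{K_2,D_2}(g)
\]
for all $g\in C_c^\infty(\omega)$ with $-c\le g\le R$ and $\operatorname{diam}\operatorname{supp}g\le r_R$. Then $D_1=D_2$, and $K_1(x,z)=K_2(x,z)$ for almost every $x\in\omega$ and all $z\ge0$.
\end{thm}

By Theorem \ref{wp}, both measurements are defined when $r_R$ is small. With $\omega=U_1\cap U_2$, the conclusion is that the obstacles and the costs coincide completely.

\begin{proof}
Theorem \ref{main}(i), applied to a small ball in $\omega$, gives $D_1=D_2$. Put $\kappa=K_1-K_2$. Fix $\chi\in C_c^\infty(\omega)$, an orthogonal matrix $S$, and the numbers
\[
\theta=\frac1{2(d+3)},\qquad L=4(d+4)^2.
\]
They satisfy $(1-\theta)(d+3)=d+\frac52$ and $\theta(L-d-4)>d+3$.

\medskip
\emph{Step I. Concentrated inputs.}
Let $G\in C_c^\infty(\R^n)$ and $G'(y)=G(Sy)$. Assume that
\begin{equation}\label{prof}
G\ge-c,\qquad c\int G\,dy=0,\qquad\int y^k\,(G-G')\,dy=0\quad\text{for }|k|<L.
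\end{equation}
For $x_0\in\operatorname{supp}\chi$ and small $r>0$, we use the input $g(x)=G((x-x_0)/r)$. In Steps I--III, a prime on a function indicates that it is built from $G'$ instead of $G$, and $\delta w=w-w'$. All estimates are uniform in $x_0$.

Introduce the weight
\[
\sigma(x,t)=\frac r{r+|x-x_0|+\sqrt t}\le1.
\]
We write $w_1\preceq w_2$ if $|w_1|\le C|\log r|^Cw_2$, with $C$ independent of $r$, $x_0$ and $(x,t)\in Q$. We shall use the rules
\begin{equation}\label{rules}
r\preceq\sigma,\qquad t\le r^2\sigma^{-2},\qquad\int_Q\sigma^d\preceq r^d,\qquad
\cJ\sigma^\ell\preceq r\sigma^{\ell-1}\preceq\sigma^\ell\quad(1\le\ell\le d).
\end{equation}
The first three are immediate. For the last, put $\varrho=r/\sigma(x,t)$. Split the integral in \eqref{J} according to whether the distance $\mathrm{dist}=|x-y|+|t-s|^{1/2}$ is less than $\varrho/2$, between $\varrho/2$ and $2\varrho$, or greater than $2\varrho$. In the first region $\sigma(y,s)\le2r/\varrho$. In the second, the kernel is $O(\varrho^{1-d})$ and $\int\sigma^\ell\preceq r^\ell\varrho^{d-\ell}$. In the third, $\sigma(y,s)\le2r/\mathrm{dist}$. Parabolic balls of radius $\varrho$ have volume $C\varrho^d$, so each region contributes $\preceq r^\ell\varrho^{1-\ell}=r\sigma^{\ell-1}$.

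Where $|x-x_0|+\sqrt t$ exceeds a large multiple of $r$, expand $p$ and $\tau$ in $y$ about $x_0$, and use \eqref{der} and \eqref{prof}. Elsewhere, use that $h$ and $\cT h$ are bounded. This gives
\begin{equation}\label{hb}
|h|\le C\sigma^2,\qquad|h|\le C\sigma^3\ \text{ if }c>0,\qquad|\delta h|+|\cT\delta h|\le C\sigma^L.
\end{equation}

Let $K$ be either of the two costs, let $\eta,b,f$ be as in \eqref{mild}, and put $u=\eta-h$. By \eqref{hb} and \eqref{rules}, $\mu(g)\preceq r$. So \eqref{small} gives $\eta,b\preceq\sigma$.

If $c=0$, then $u=\cR(\eta b)\preceq\sigma^2$, and thus $\eta,f\preceq\sigma^2$. It follows that $b\preceq r\sigma$ and $u\preceq\cJ(r\sigma^3)\preceq r^2\sigma^2$.

If $c>0$, then $f\preceq\sigma^2$ by \eqref{lipK}, and thus $b,u,\eta\preceq\sigma^2$. It follows that $f\preceq\sigma^4$, then $b\preceq r\sigma^3$, and then $u\preceq r^2\sigma^2$.

In summary,
\begin{equation}\label{apr}
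\begin{array}{llll}
\eta,f\preceq\sigma^2,&b\preceq r\sigma,&u\preceq r^2\sigma^2&\text{for all }c\ge0,\\[2pt]
f\preceq\sigma^4,&b\preceq r\sigma^3,&h,u,\eta\preceq\sigma^3&\text{for }c>0.
\end{array}
\end{equation}
The same bounds hold for the primed functions.

\medskip
\emph{Step II. Removal of the higher interactions.}
We first show that $\delta\eta,\delta f\preceq\sigma^d$. Suppose that $\delta\eta,\delta f\preceq\sigma^\ell$ for an integer $2\le\ell\le d$. By \eqref{apr}, this is true for $\ell=2$. Then
\[
\delta b\preceq r\sigma^{\ell-1},\qquad\delta(\eta b)\preceq r\sigma^{\ell+1},\qquad\delta|b|^2\preceq r^2\sigma^\ell.
\]
If $c>0$, we also have $\delta|b|^2\preceq r^2\sigma^{\ell+2}$ and, by \eqref{lipK}, $\delta f\preceq\sigma^{\ell+3}$. Now
\[
\delta u=\cR\,\delta(\eta b)+c\,\cR\cG\,\delta f.
\]
If $\ell<d$, this gives $\delta u\preceq\sigma^{\ell+1}$, and hence $\delta\eta,\delta f\preceq\sigma^{\ell+1}$. By induction we reach $\ell=d$. The formula for $\delta u$ then yields
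\begin{equation}\label{du}
\delta u\preceq r^2\sigma^{d-1}\quad\text{if }c=0,\qquad\delta u\preceq r^2\sigma^{d-2}\quad\text{if }c>0.
\end{equation}

Put $\tilde f=f-K[h]$. By \eqref{apr}, $\tilde f\preceq r^2\sigma^2$. Furthermore,
\[
\delta\tilde f=\bigl(K[h'+u]-K[h'+u']\bigr)+\bigl(K[h+u]-K[h'+u]-K[h]+K[h']\bigr)-\tfrac12\delta|b|^2.
\]
The first bracket is $\preceq|\delta u|$ if $c=0$, and $\preceq\sigma^3|\delta u|$ if $c>0$. The second is bounded by
\[
C\min(|u|,|\delta h|)\le C|u|^{3/4}|\delta h|^{1/4}\preceq r^{3/2}\sigma^{d+2}.
\]
Therefore
\begin{equation}\label{df}
\delta\tilde f\preceq r^{3/2}\sigma^{d+2}+
\begin{cases}r^2\sigma^{d-1},&c=0,\\ r^2\sigma^{d+1},&c>0.\end{cases}
\end{equation}
By \eqref{rep},
\begin{align*}
&\delta\bigl\{\Lambda_{K,D}(g)-(\phi_0,g)-\langle K[h],\cT h+c\psi\rangle\bigr\}\\
&\qquad=\langle\delta\tilde f,\cT h\rangle+c\langle\delta\tilde f,\psi\rangle+\langle\tilde f',\cT\delta h\rangle+\langle\delta f,\cT u\rangle+\langle f',\cT\delta u\rangle.
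\end{align*}
Since $|\cT w|\le C\cJ|w|$ and $|\psi|\le Ct$, the rules \eqref{rules} give
\[
\cT h\preceq r\sigma,\qquad\psi\preceq r^2\sigma^{-2},\qquad\cT\delta h\preceq r\sigma^{d-1},\qquad\cT u\preceq r^3\sigma.
\]
By \eqref{du}, $\cT\delta u\preceq r^3\sigma^{d-2}$ if $c=0$, and $\cT\delta u\preceq r^3\sigma^{d-3}$ if $c>0$. Combine these bounds with \eqref{apr} and \eqref{df}. The first of the five integrands is $\preceq r^{5/2}\sigma^d$, and the other four are $\preceq r^3\sigma^d$. So the sum of the five terms is $\preceq r^{d+5/2}$.

We apply this to $K_1$ and to $K_2$ and subtract. The measurements agree on $g$ and on $g'$, so
\begin{equation}\label{born}
\delta\langle\kappa[h],\cT h+c\psi\rangle=o(r^{d+2}).
\end{equation}

\medskip
\emph{Step III. The limit $r\to0$.}
By \eqref{hb}, the difference of the two integrands in \eqref{born} is $O(\sigma^L)$. At a cost $O(r^{\theta L})=o(r^{d+2})$, we may therefore restrict the integration to $|x-x_0|+\sqrt t\le r^{1-\theta}$. Put $x=x_0+ry$ and $t=r^2s$. The region becomes $Z_r=\{|y|+\sqrt s\le r^{-\theta}\}$. Let $H(\cdot,s)=\Phi(s,\cdot)*G$.

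By \eqref{h2}, we may replace $p$ by $\Phi$ in $h$ and in \eqref{tau}, with an error $O(t^{3/2})$. In particular, $h(x,t)=H(y,s)+O(t^{3/2})$. For $\bar x\in\operatorname{supp}g$, Taylor's formula gives
\begin{align*}
\phi_0(\bar x)-\phi(x,t)={}&\nabla\phi_0(x)\cdot(\bar x-x)+\tfrac12\nabla^2\phi_0(x):(\bar x-x)^{\otimes2}\\
&+t\Delta\phi_0(x)+O(|\bar x-x|^3+t^2).
\end{align*}
The function $\Phi=\Phi(t,x-\bar x)$ satisfies
\[
(\bar x-x)\Phi=2t\nabla_x\Phi,\qquad(\bar x-x)^{\otimes2}\Phi=4t^2\nabla_x^2\Phi+2t\Phi\,\mathrm{Id}.
\]
With \eqref{comm}, we obtain
\[
\cT h+c\psi=rs\,\nabla\phi_0(x)\cdot\nabla H+r^2s\,\Delta\phi_0(x)(c+H)+r^2s^2\,\nabla^2\phi_0(x):\nabla^2H+O(t^{3/2}).
\]
The first term is $O(\sqrt t)$ and the next two are $O(t)$.

Multiply \eqref{born} by $\chi(x_0)$ and integrate in $x_0$. For fixed $y$, change the variable from $x_0$ to $x$, and use
\[
\chi(x-ry)=\chi(x)-r\,y\cdot\nabla\chi(x)+O(r^{2(1-\theta)}).
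\]
This requires no regularity of $\kappa$ in $x$. The errors in the integrand are $O(r^{3(1-\theta)})$, on a space-time region of volume $O(r^{d(1-\theta)})$. They contribute $O(r^{d+5/2})$. After division by $r^d$, we find
\begin{equation}\label{four}
\begin{split}
\delta\int_U\!\int_{Z_r}\kappa(x,c+H)\Bigl\{&rs\,\chi\nabla\phi_0\cdot\nabla H-r^2s\,(y\cdot\nabla\chi)(\nabla\phi_0\cdot\nabla H)\\
&+r^2s\,\chi\Delta\phi_0\,(c+H)+r^2s^2\chi\nabla^2\phi_0:\nabla^2H\Bigr\}\,dy\,ds\,dx=o(r^2).
\end{split}
\end{equation}
Here $\chi$ and $\phi_0$ are evaluated at $x$, and $H$ at $(y,s)$.

By \eqref{prof}, $\delta H$ and its spatial derivatives are $O((1+|y|+\sqrt s)^{-L})$. The difference of the integrands in \eqref{four} is thus $O((1+|y|+\sqrt s)^{4-L})$. We may integrate this difference over all of $\R^n\times(0,\infty)$, at a cost $O(r^{\theta(L-d-4)})=o(r^2)$.

Now integrate first in $y$, for fixed $(x,s)$. Let $\Psi(x,z)=\int_0^z\kappa(x,c+\zeta)\,d\zeta$, so that $\kappa(x,c+H)\nabla H=\nabla_y\Psi(x,H)$. The first term in \eqref{four} integrates to zero. The second integrates to
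\[
r^2s\,\nabla\chi\cdot\nabla\phi_0\int_{\R^n}\Psi(x,H)\,dy.
\]
Since $H'(y,s)=H(Sy,s)$, this quantity and the integral of the third term are the same for $H$ and $H'$. Only the fourth term survives. Using $\nabla^2H'(y,s)=S^{\mathsf T}(\nabla^2H)(Sy,s)S$, dividing by $r^2$ and letting $r\to0$, we conclude that
\begin{equation}\label{limit}
\int_0^\infty s^2\Bigl(\int_{\R^n}M(H):\nabla^2H\,dy\Bigr)ds=0
\end{equation}
for every $G$ satisfying \eqref{prof}, where
\[
M(z)=\int_U\chi(x)\,\kappa(x,c+z)\bigl(\nabla^2\phi_0(x)-S\nabla^2\phi_0(x)S^{\mathsf T}\bigr)\,dx.
\]
The function $M$ is locally Lipschitz, its values are symmetric trace-free matrices, and $M(0)=0$.

\medskip
\emph{Step IV. Recovery of the cost.}
Let $z>-c$ be a point at which the derivative $\dot M(z)$ exists. Choose a radial $G_0\in C_c^\infty(\R^n)$ with $G_0\ge-c$, $G_0=z$ near the origin, and $c\int G_0=0$. For $c>0$, the last condition is achieved by a shallow correction on a large annulus. Let $H_0(\cdot,s)=\Phi(s,\cdot)*G_0$. The spherical averages of $\nabla^2H_0$ are multiples of the identity, and $M$ is trace-free. Hence
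\begin{equation}\label{rad}
\int_{\R^n}M(H_0):\nabla^2H_0\,dy=0\quad\text{for every }s>0.
\end{equation}

Take a unit vector $\xi$ and a nonzero radial $Y_0\in C_c^\infty(\R^n)$. Let $Y$ solve the heat equation in $\R^n$ with $Y(\cdot,0)=\partial_\xi^LY_0$. Then $Y$ and its spatial derivatives are $O((1+|y|+\sqrt s)^{-L})$. For small $\eps,\lambda>0$, the profile $G=G_0+\eps Y(\cdot/\lambda,0)$ satisfies \eqref{prof}, and
\[
H(y,s)=H_0(y,s)+\eps Y(y/\lambda,s/\lambda^2).
\]
By \eqref{limit} and \eqref{rad},
\[
\iint s^2M(H):\nabla^2(H-H_0)\,dy\,ds=-\iint s^2\bigl(M(H)-M(H_0)\bigr):\nabla^2H_0\,dy\,ds.
\]
The right side is $O(\lambda^{n+6})$. After rescaling, the left side equals
\[
\eps\lambda^{n+4}\iint s^2M\bigl(H_0(\lambda y,\lambda^2s)+\eps Y(y,s)\bigr):\nabla^2Y(y,s)\,dy\,ds.
\]
Letting $\lambda\to0$, dominated convergence gives $\iint s^2M(z+\eps Y):\nabla^2Y=0$. We may subtract $M(z)$ from $M(z+\eps Y)$, because $\int\nabla^2Y\,dy=0$. Divide by $\eps$, let $\eps\to0$, and integrate by parts. The result is
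\begin{equation}\label{last}
\dot M(z):\iint s^2\,\nabla Y\otimes\nabla Y\,dy\,ds=0.
\end{equation}

By Plancherel's theorem, the matrix integral in \eqref{last} is a positive multiple of
\[
\int_{\R^n}\zeta\otimes\zeta\;|\zeta|^{-6}(\zeta\cdot\xi)^{2L}|\widehat{Y_0}(\zeta)|^2\,d\zeta.
\]
The function $\widehat{Y_0}$ is radial, and $\int_{\mathbb S^{n-1}}\zeta_1^{2L+2}=(2L+1)\int_{\mathbb S^{n-1}}\zeta_1^{2L}\zeta_2^2$. So this matrix is a positive multiple of $\mathrm{Id}+2L\,\xi\otimes\xi$. As $\dot M(z)$ is trace-free, \eqref{last} gives $\xi\cdot\dot M(z)\xi=0$ for every $\xi$. By symmetry, $\dot M(z)=0$.

This holds for almost every $z>-c$. Since $M$ is locally Lipschitz and $M(0)=0$, it follows that $M=0$ on $[-c,\infty)$. The function $\chi$ was arbitrary. Hence, for each $z\ge0$ and each orthogonal $S$,
\[
\kappa(x,z)\bigl(\nabla^2\phi_0(x)-S\nabla^2\phi_0(x)S^{\mathsf T}\bigr)=0\quad\text{for almost every }x\in\omega.
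\]
Using countable dense sets of $z$ and $S$, and continuity in these variables, we can choose the exceptional set independently of both. A matrix that commutes with every orthogonal matrix is a multiple of the identity. By Lemma \ref{adj}(b), we conclude that $\kappa(x,z)=0$ for almost every $x\in\omega$ and all $z\ge0$.
\end{proof}

\end{document}
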